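# A Short Proof of the Aldous–Vazirani Bound on Records

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An Occam Algorithm predicts with a simple hypothesis that fits everything it has seen. When the examples are independent, as in Valiant's model [Va], this policy is justified by [BEHW]. Aldous and Vazirani [AV] asked what happens when the examples are collected along a random walk on a graph. Their main theorem gives an answer for nested hypotheses, and it can be stated without reference to learning. Label the vertices with integers, and say that the walk sets a record whenever it sees a label larger than all earlier ones. Then a walk started at a vertex of stationary probability $\pi_i$ sets at most $e^2\sqrt t\,(1+\log\frac1{\pi_i})$ records in $t$ steps, on average.

The proof in the extended abstract [AV], which is the only one we know, has four stages. It replaces $t$ by a geometric killing time. It factors the Green function of the killed chain over record values and record places. It handles a stationary start by a second moment computation and Cauchy–Schwarz. Finally, it reaches a fixed start by applying the stationary bound to a sequence of induced chains on shrinking sets of states.

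In this paper we replace these stages by a direct count on the original chain. We keep the idea of reading paths backwards, and use it to show that *a record which is easy to beat is hard to set*. Call a record slow if the expected wait for the next one is long, and fast otherwise. Slow records are few because each of them uses up time. Fast records are hard to set, and this forces their number to have an exponential tail.

The count also gives the stronger bound $5\sqrt{t(1+\log\frac1{\pi_i})}$, whose order cannot be improved (see section 4). On a connected unweighted graph with $N$ vertices this is $O(\sqrt{t\log N})$. Thus arbitrary labels obey the same bound that Carne's inequality [Ca] yields when the label is the distance from the start.

## 2 Problem Statement

Let $(X_n)$ be a Markov chain on $[N]$ with transition probabilities $p_{ij}$ and a stationary distribution $\pi>0$. We assume reversibility: $\pi_ip_{ij}=\pi_jp_{ji}$. Applying this one step at a time shows that, when $X_0$ has distribution $\pi$, every finite path is exactly as likely as its reverse.

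A hypothesis is identified with the set of states that it classifies correctly. As in the main theorem of [AV], these sets are increasing: $A_1\subset A_2\subset\dots\subset A_k=[N]$. At time $n$ the learner holds the hypothesis with index
$$Z_n=\min\{v: X_0,\dots,X_n\in A_v\},$$
and $n\ge 1$ is a record time if $Z_n>Z_{n-1}$.

Give state $j$ the label $\ell(j)=\min\{v:j\in A_v\}$. Since the sets are increasing, $Z_n=\max_{s\le n}\ell(X_s)$. So $n$ is a record time exactly when
$$\ell(X_n)>\ell(X_s)\quad\text{for all } s<n.$$
We also count $0$ as a record time, which can only increase the total. Let $R$ be the number of records at times $0,1,\dots,t$.

**Examples:** Two examples from [AV] illustrate the two kinds of record. On a long line, labeled by distance from a start in the middle, the walk often retreats after a record and takes a long time to come back. These delays leave room for only about $\sqrt t$ records. On a complete binary tree labeled by depth, a record at an internal vertex is beaten within three steps on average, but there are only $O(\log N)$ levels. Lemmas 1 and 2 below are the general forms of these two effects.

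**Notation:** We write $P_i,E_i$ for the chain started at $i$, and $P_\pi,E_\pi$ for the chain started from $\pi$. The event that $n$ is a record time and $X_n=j$ is denoted by $C(n,j)$. Logarithms are natural, and $x^+=\max(x,0)$.

## 3 Main Theorem

**Theorem:** If the $A_v$ are increasing, then for every state $i$ and every $t\ge1$,
$$E_i[R]\le 5\sqrt{t\left(1+\log\tfrac1{\pi_i}\right)}.$$
In particular, $E_i[R]\le e^2\sqrt t\,(1+\log\frac1{\pi_i})$.

We sort the records by how long they take to beat.

**Definitions:** Let $T$ be the first record time after $0$, with $T=\infty$ if there is none, and let
$$w(j)=E_j[\min(T,t+1)]=\sum_{n=0}^{t}P_j[T>n].$$
Fix $K>0$. A state $j$, or a record set at $j$, is *slow* if $w(j)>K$ and *fast* otherwise. Let $S$ and $F$ be the numbers of slow and fast records at times $0,\dots,t$, so that $R=S+F$.

**Lemma 1 (Slow Records):** $E_i[S]\le (2t+1)/K$.

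**Lemma 2 (Fast Records):** $E_i[F]\le 1+K(1+\log\frac1{\pi_i})$.

To deduce the theorem, put $B=\sqrt{t(1+\log\frac1{\pi_i})}\ge1$ and take $K=t/B$. The lemmas give $E_i[R]\le 3B+(1+B)\le5B$.

Both proofs use the fact that the process *restarts* at a record. On the event $C(n,j)$ the largest label so far is $\ell(j)$, so the records from time $n$ onwards are exactly the records of the walk $X_n,X_{n+1},\dots$ considered by itself. Since $C(n,j)$ depends only on $X_0,\dots,X_n$, this walk has law $P_j$ given $C(n,j)$.

**Proof of Lemma 1:** After each record at a time $n\le t$, wait until the next record or for $t+1$ steps, whichever comes first. These waits do not overlap, and all are over by time $2t+1$. By restarting, the wait after a record at $j$ has conditional mean $w(j)$. Hence
$$2t+1\ \ge\ \sum_j\sum_{n=0}^tP_i[C(n,j)]\,w(j)\ \ge\ K\,E_i[S].\qquad\blacksquare$$

**Proof of Lemma 2:** Take a path of $n$ steps that ends with a record at $j$. Its reverse starts at $j$ and sets no further record. So $P_\pi[C(n,j)]\le\pi_jP_j[T>n]$, and for every fast state $j$,
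$$\sum_{n=0}^tP_\pi[C(n,j)]\ \le\ \pi_j\,w(j)\ \le\ K\pi_j.\tag{1}$$

For integers $m\ge0$, let $u_m=E_\pi[(F-m)^+]$. Note that $(F-m)^+$ counts the fast records that are followed, by time $t$, by at least $m$ more fast records. By restarting, a record at a fast state $j$ has this property with conditional probability at most $P_j[F>m]$. (The restarted walk counts the record at $j$ itself, and has at most $t$ steps left.) So by (1),
$$u_m\ \le\ \sum_{j\text{ fast}}K\pi_j\,P_j[F>m]\ \le\ K\,P_\pi[F>m]\ =\ K(u_m-u_{m+1}).\tag{2}$$
Thus $u_0\le K$ and $u_{m+1}\le(1-\frac1K)u_m\le e^{-1/K}u_m$, which gives $u_m\le Ke^{-m/K}$.

Choose $m=\lceil K\log\frac1{\pi_i}\rceil$, so that $u_m\le K\pi_i$. The stationary chain starts at $i$ with probability $\pi_i$, and therefore
$$E_i[F]\ \le\ m+E_i[(F-m)^+]\ \le\ m+\frac{u_m}{\pi_i}\ \le\ 1+K\log\tfrac1{\pi_i}+K.\qquad\blacksquare$$

**Comment:** Reversibility enters only in (1). The fixed threshold $K=\sqrt t$ already gives the bound of [AV]. The improvement is possible because Lemma 1 does not involve $\pi_i$: only the fast records pay the logarithm, so it helps to lower the threshold.

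## 4 The Weighted Line Case

This section is not needed for the proof above. It shows that the new bound has the right order when $\log\frac1{\pi_i}$ has any order of magnitude between $\log t$ and $t$.

**Theorem:** Let $h,t$ be positive integers with $\sqrt{t(1+\log t)}\le h\le t/2$. There is a labeled reversible chain on $\{0,\dots,h\}$ with
$$\frac{h^2}{t}\le1+\log\tfrac1{\pi_0}\le\frac{4h^2}{t}\qquad\text{and}\qquad E_0[R]\ge\frac h2\ge\frac14\sqrt{t\left(1+\log\tfrac1{\pi_0}\right)}.$$

**Proof:** Let $\epsilon=h/t\le\frac12$ and $\lambda=\frac{1+\epsilon}{1-\epsilon}$, so that $2\epsilon\le\log\lambda\le3\epsilon$. Take the random walk on the line $0,\dots,h$ in which the edge $\{x,x+1\}$ has weight $\lambda^x$, with labels increasing from left to right. Then $1/\pi_0=2\sum_{x<h}\lambda^x$ lies between $\lambda^{h-1}$ and $t\lambda^h$. Since $h\ge2$ and $1+\log t\le h^2/t$, the first claim follows.

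Let $\sigma$ be the hitting time of $h$. Before time $\sigma$ each step has drift at least $\epsilon$, and every new vertex gives a record. So
$$E_0[R]\ \ge\ E_0[X_{\min(t,\sigma)}]\ \ge\ \epsilon\,E_0[\min(t,\sigma)]\ \ge\ h\,P_0[\sigma>t].$$
Also $E_0[R]\ge h\,P_0[\sigma\le t]$. Adding the two bounds gives $E_0[R]\ge h/2$. $\blacksquare$

## 5 Discussion

For the learner, the records after time $0$ are its mistakes. With nested hypotheses, the bound of [AV] makes the expected fraction of mistakes small once $t$ is large compared with $(1+\log\frac1{\pi_i})^2$. The present bound removes the square. The binary tree shows that a delay of order $\log\frac1{\pi_i}$ can occur.

Aldous and Vazirani also conjectured a bound of $O(\sqrt t\,\log k\,\log\frac1{\pi_i})$ for sets $A_v$ that need not be increasing. Our argument does not prove this. For general sets, the next hypothesis can depend on examples seen before the latest record, and so the process no longer restarts.

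## 6 Acknowledgements

The problem, and the idea of attacking it by path reversal, are due to Aldous and Vazirani. Inequality (1) is a Markov chain form of the classical duality lemma for ladder epochs [Fe, section XII.2]. The passage from an inequality like (2) to an exponential tail is a standard device, familiar from Garsia's inequality for increasing processes [Ga] (see also [KM]).
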